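# Locally Optimal Estimation of Option Prices and State Price Densities with No-arbitrage Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Birke and Pilz showed that a kernel estimator of a strictly convex call price function can be made convex and decreasing without changing its first order behavior at points of positive curvature. We construct an estimator which satisfies all no-arbitrage constraints in the strike direction and needs no curvature condition. Suppose that the price function has $s\ge3$ continuous derivatives and that the bandwidth satisfies $nh^5\to\infty$ and $nh^{2s+1}=O(1)$. Near an interior strike with positive state price density, the estimator is identical to the local polynomial estimator with probability tending to one. At every interior strike we bound the risk of the estimator and of its first $s-1$ derivatives. For $h\asymp n^{-1/(2s+1)}$ and normal errors, these bounds match, up to constants, a two-point lower bound for each individual price function. For $s=3$ the rate for the state price density thereby improves from $n^{-1/7}$ to $n^{-1/4}$ inside intervals on which this density vanishes.

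**Keywords:** Call price function, convex regression, local minimax risk, local polynomials, state price density

## 1 Introduction

The prices of European calls with a common maturity determine the risk neutral distribution of the underlying asset. Let $C(x)$ be the price at strike $x$, let $\beta$ be the discount factor and let $p_Q$ be the state price density (SPD). By Breeden and Litzenberger (1978),

$$-C'(x)=\beta\int_x^\infty p_Q(y)\,dy,\qquad C''(x)=\beta\,p_Q(x).\tag{1}$$

Thus a single curve carries the call prices, the prices of digital options and the SPD. An estimate of this curve admits arbitrage unless it is convex, decreasing and confined to certain bounds.

Aït-Sahalia and Duarte (2003) impose these restrictions by constrained least squares followed by local linear smoothing, and Yatchew and Härdle (2006) use constrained least squares over a class of smooth functions. Birke and Pilz (2007), building on Birke and Dette (2007), rearrange the derivative of a kernel estimator $\hat C$, truncate it and integrate. Their main result, Theorem 3.3, says that the outcome differs from $\hat C(x)$ by $o_P((nh)^{-1/2})$. It assumes that $C$ is strictly convex and three times continuously differentiable and that $C''(x)>0$. Its bandwidth conditions force $nh^{13/2}\to\infty$ and $nh^7=O(1)$. It does not cover the SPD, nor strikes at which the SPD vanishes.

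Other results on shape corrections are of two kinds. The first kind says that the correction does no harm. Chen et al. (2021) show that the greatest convex minorant does not increase the uniform error. Wang and Shen (2012) show that convex regression splines attain the minimax rates over Hölder classes, and that they coincide with unconstrained splines with probability tending to one if $C''$ is bounded away from zero on the whole interval.

The second kind says that convexity helps where the function is flat. Cai and Low (2015) introduce a benchmark for estimating the value of an individual convex function at a point, and attain it with an estimator designed for that point. Chen and Wellner (2016) show that convex least squares converges at rate $n^{-1/2}$ inside linear stretches, and at the optimal rate up to an iterated logarithm at their ends. These procedures neither use smoothness beyond two derivatives nor provide an SPD. Rearrangements of estimators of flat functions are studied by Dette, Kroll and Volgushev (2026).

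In this paper we construct one arbitrage-free curve with both kinds of property, for the price and its derivatives simultaneously. Let $C$ have $s\ge3$ continuous derivatives, and let $nh^5\to\infty$ and $nh^{2s+1}=O(1)$. Near an interior strike with $C''(x)>0$, our estimator equals the local polynomial estimator with probability tending to one. At all interior strikes, the error of its $j$th derivative, $j<s$, is at most of the usual order $(nh^{2j+1})^{-1/2}$ times a gain factor that measures the flatness of $C$. For $h\asymp n^{-1/(2s+1)}$ and normal errors, this bound is optimal at each individual $C$ in the two-point sense of Cai and Low.

To our knowledge, the resulting rates for the SPD and their attainment by a single arbitrage-free curve are new. Faster rates in regions of low density are known in density estimation (Patschkowski and Rohde, 2016), where the variance shrinks with the density. Here the noise level is fixed, and the gain comes from the constraint. Our estimator is not the rearrangement estimator, and unlike that estimator it requires a least squares projection.

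Section 2 fixes the model and the constraints. Section 3 contains the construction and the main results, Section 4 the lower bound and examples, and Section 5 some concluding remarks. All proofs are in the appendix.

## 2 Preliminaries: Local polynomials and no-arbitrage constraints

### 2.1 Local polynomial estimation

We observe

$$Y_i=C(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n.\tag{2}$$

The following assumptions are in force throughout. The strikes $X_i$ are i.i.d. on $D=[a,b]\subset[0,\infty)$ with a positive Lipschitz density $f$. The errors are i.i.d. and independent of the strikes, with mean zero, variance one and finite fourth moment. The function $\sigma$ is continuous and positive on $D$. For an integer $s\ge3$, the function $C$ is $s$ times continuously differentiable on $D$. The bandwidth $h=h_n$ satisfies

$$nh^5\to\infty,\qquad nh^{2s+1}=O(1).\tag{3}$$

Let $K$ be an even, infinitely differentiable kernel which is positive on $(-1,1)$ and zero elsewhere. Put $U(z)=(1,z,\dots,z^s)^T$, $z_i=(X_i-t)/h$ and $\Gamma_n(t)=(nh)^{-1}\sum_iU(z_i)U(z_i)^TK(z_i)$. The local polynomial estimator of degree $s$ is

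$$\hat C(t)=\sum_{i=1}^nW_i(t)Y_i,\qquad W_i(t)=\frac1{nh}U(0)^T\Gamma_n(t)^{-1}U(z_i)K(z_i),\qquad t\in D.\tag{4}$$

If $\Gamma_n(t)$ has an eigenvalue below $1/n$ for some $t\in D$, we set $\hat C\equiv0$ instead. By $\hat C^{(j)}$ we mean the $j$th derivative of the function $\hat C$.

The weights in (4) reproduce polynomials of degree at most $s$. The equivalent kernel is $K^*(z)=U(0)^T\Gamma^{-1}U(z)K(z)$, where $\Gamma=\int UU^TK$. It integrates to one, and its moments of orders $1,\dots,s$ vanish (Fan and Gijbels, 1996). We record a standard limit theorem.

**Lemma 2.1** *For $x\in(a,b)$ and $0\le j<s$,*

$$\sqrt{nh^{2j+1}}\big(\hat C^{(j)}(x)-C^{(j)}(x)\big)\xrightarrow{D}\mathcal N(0,\gamma_j(x)),\qquad \gamma_j(x)=\frac{\sigma^2(x)}{f(x)}\int (K^{*(j)})^2 .$$

### 2.2 The no-arbitrage constraints

Let $S>0$ be the spot price, discounted by the dividend yield. We write $\mathcal A$ for the set of convex functions $G$ on $[0,\infty)$ with

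$$(S-\beta t)_+\le G(t)\le S.\tag{5}$$

Such a function automatically satisfies $G(0)=S$ and $-\beta\le G'\le0$. Hence $\mathcal A$ is exactly the set described by conditions (5)–(9) of Birke and Pilz (2007). Integrating the second derivative twice shows that $G\in\mathcal A$ if and only if

$$G(t)=S-\int\min(t,y)\,\nu(dy),\qquad \nu\ge0,\quad \int\nu(dy)\le\beta,\quad\int y\,\nu(dy)\le S,\tag{6}$$

for a measure $\nu$ on $(0,\infty)$. In that case $\nu=G''$.

We denote by $\mathcal F(L)$ the set of all $G\in\mathcal A$ that are $s$ times continuously differentiable on $D$ with $\sup_D|G^{(s)}|\le L$. The true price function belongs to $\mathcal F(L)$ for some $L>0$.

**Remark 2.1** Add to $G''$ a signed measure $\mu$ with compact support in $(0,\infty)$, mass zero and first moment zero. If the sum is nonnegative, then by (6) it defines another element of $\mathcal A$. This element differs from $G$ by $\int(t-y)_+\mu(dy)$, which vanishes outside the convex hull of the support of $\mu$.

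## 3 Constrained Estimation of the Price Function and its Derivatives

### 3.1 Projection and moment preserving smoothing

The first step is a projection of a smoother, as in Mammen et al. (2001). Choose

$$g\in\operatorname*{arg\,min}_{G\in\mathcal A}\int_D(G-\hat C)^2,\qquad \nu=g''.\tag{7}$$

A minimizer exists by the Arzelà–Ascoli theorem, and it is unique on $D$. Its values outside $D$ do not affect the estimator on $D$.

The function $g$ may have kinks, so it does not yet provide an SPD. Convolution with a positive kernel would create a bias of order $h^2$, while a kernel of higher order could destroy convexity. We therefore cut $\nu$ into pieces of width $2h$ and replace each piece by a smooth nonnegative function with the same mass and first moment. Local corrections of this type are familiar from shape preserving approximation (DeVore, 1977).

Let $\chi(z)=K(z)/\sum_{k\in\mathbb Z}K(z-k)$. This is an even probability density whose integer translates sum to one. Put $t_k=kh$ and $\chi_k(t)=\chi((t-t_k)/h)$. For each $k$ with $[t_k-3h,t_k+3h]\subset(a,b)$ define

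$$\nu_k=\chi_k\nu,\qquad \lambda_k=\max\Big\{0,-\min_{|t-t_k|\le h}\hat C''(t)\Big\},\qquad q_k=\chi_k\,(\hat C''+\lambda_k)\ge0 .$$

For a measure or density $\mu$ on $[t_k-h,t_k+h]$ let

$$A_k^\pm(\mu)=\int\Big(\frac12\pm\frac{t-t_k}{4h}\Big)\mu(dt).\tag{8}$$

Let $\theta_k$ be the largest number in $[0,1]$ for which both $\alpha_k^\pm=A_k^\pm(\nu_k)-\theta_kA_k^\pm(q_k)$ are nonnegative. The replacement for $\nu_k$ is

$$p_k=\theta_kq_k+h^{-1}\big(\alpha_k^+\chi_{k+2}+\alpha_k^-\chi_{k-2}\big),\tag{9}$$

and our estimator is

$$\tilde C=g+\sum_kR_k,\qquad R_k(t)=\int(t-y)_+\big(p_k(y)\,dy-\nu_k(dy)\big).\tag{10}$$

The SPD is estimated by $\tilde C''/\beta$. No second bandwidth is needed.

**Theorem 3.1** *For every sample, $\tilde C\in\mathcal A$, and $\tilde C$ is infinitely differentiable on $(a+4h,b-4h)$.*

### 3.2 Asymptotic behavior

At points of positive curvature, asymptotic equivalence can be strengthened to equality.

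**Theorem 3.2** *Let $C\in\mathcal F(L)$, and let $J\subset(a,b)$ be a compact interval, possibly a single point, on which $C''>0$. Then*

$$P\big(\tilde C(t)=\hat C(t)\text{ whenever }\operatorname{dist}(t,J)\le h\big)\ge1-O\Big(\frac{1+|J|/h}{(nh^5)^2}\Big).$$

To treat all strikes, fix $d>0$ and let $x\in[a+6d,b-6d]$. The price of the butterfly spread with half-width $\delta$ is

$$\Delta(\delta)=C(x+\delta)-2C(x)+C(x-\delta).$$

It is continuous and nondecreasing in $\delta$. We define the effective bandwidth

$$\delta_n=\max\Big\{h,\ \max\{\delta\in[0,d]:n\delta\,\Delta(\delta)^2\le1\}\Big\}\tag{11}$$

and the rates

$$r_{n,j}(C,x)=\frac1{\sqrt{nh^{2j+1}}}\Big(\frac h{\delta_n}\Big)^{\kappa_j},\qquad\kappa_0=\frac12,\qquad\kappa_j=\frac{3(s-j)}{2(s-1)}\quad(1\le j<s).\tag{12}$$

The first factor is the rate of the unconstrained estimator, and the second is at most one. Our main result is the following.

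**Theorem 3.3** *Assume (2) and (3), and fix $L,d>0$. There are constants $c$ and $n_0$ such that for all $n\ge n_0$, all $C\in\mathcal F(L)$, all $x\in[a+6d,b-6d]$ and all $0\le j<s$,*

$$E\big(\tilde C^{(j)}(x)-C^{(j)}(x)\big)^2\le c\,r_{n,j}(C,x)^2 .$$

The estimator does not depend on $x$, $j$, $L$ or $d$. Under the smoothness assumed by Birke and Pilz, the two theorems determine its first order behavior at every interior strike.

**Corollary 3.1** *Let $s=3$, $nh^5\to\infty$ and $nh^7=O(1)$. For every $C\in\mathcal F(L)$, every $x\in(a,b)$ and $j=0,1,2$,*

$$\tilde C^{(j)}(x)-C^{(j)}(x)=I\{C''(x)>0\}\big(\hat C^{(j)}(x)-C^{(j)}(x)\big)+o_P\Big(\frac1{\sqrt{nh^{2j+1}}}\Big).$$

*Hence $\sqrt{nh^{2j+1}}(\tilde C^{(j)}(x)-C^{(j)}(x))$ converges in distribution to $\mathcal N(0,\gamma_j(x))$ if $C''(x)>0$, and to zero if $C''(x)=0$.*

**Remark 3.1** No convex estimator can be equivalent to $\hat C$ at all strikes. Suppose that $C$ is linear on an interval containing three equidistant interior points. The standardized errors of $\hat C$ at these points are asymptotically independent, because their windows are disjoint. By Lemma 2.1 the standardized second difference of $\hat C$ has a centered, nondegenerate normal limit. The second difference of a convex function is never negative.

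## 4 Optimality and Examples

### 4.1 A lower bound for each price function

Following Cai and Low (2015), we measure the difficulty of estimation at $C$ by the hardest testing problem between $C$ and one other admissible function.

**Theorem 4.1** *Assume in addition that the errors are normal and that $h\asymp n^{-1/(2s+1)}$. Fix $d>0$ and $L'>L>0$. There are constants $c>0$ and $n_0$ such that for all $n\ge n_0$, $C\in\mathcal F(L)$, $x\in[a+6d,b-6d]$ and $0\le j<s$, there is a function $G\in\mathcal F(L')$ with*

$$\inf_T\max\Big\{E_C\big(T-C^{(j)}(x)\big)^2,\ E_G\big(T-G^{(j)}(x)\big)^2\Big\}\ge c\,r_{n,j}(C,x)^2 .$$

*The infimum is over all estimators, whether arbitrage-free or not.*

In this setting the risk of $\tilde C^{(j)}(x)$ at $C$ is therefore within a constant factor of the minimax risk of a statistician who is told that the truth is either $C$ or $G$.

### 4.2 Comparison with the unconstrained estimator

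For $s=3$ and $h\asymp n^{-1/7}$, the three rates in (12) are of order $(n\delta_n)^{-1/2}$, $(n\delta_n^3)^{-1/2}$ and $(n\delta_n^3)^{-1/4}$. Inserting (11) gives the following table.

| SPD near $x$ | call price | digital price | SPD |
|---|---|---|---|
| positive at $x$ | $n^{-3/7}$ | $n^{-2/7}$ | $n^{-1/7}$ |
| of order $\lvert t-x\rvert^q$, $q>1$ | $n^{-\frac{q+2}{2q+5}}$ | $n^{-\frac{q+1}{2q+5}}$ | $n^{-\frac{q+1}{4q+10}}$ |
| zero in a neighbourhood | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/4}$ |

By Lemma 2.1, the unconstrained estimator has the rates of the first row in all three cases. Replacing $\hat C''$ by its positive part does not change its rate.

The gain does not require the SPD to vanish exactly. If $C''\le\kappa$ on $[x-d,x+d]$, then $\Delta(\delta)\le\kappa\delta^2$, so $\delta_n\ge\min\{d,(n\kappa^2)^{-1/5}\}$. Since Theorem 3.3 is uniform in $C$, it gives a gain as soon as $\kappa$ is small compared with $n^{-1/7}$.

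## 5 Conclusion

For smooth price functions and interior strikes, the no-arbitrage constraints can be imposed without any assumption on the curvature. Where the SPD is positive, our correction eventually leaves the local polynomial estimator unchanged. Where the SPD is small, it improves the rates for the price, the digital price and the SPD together. With the bandwidth and errors of Theorem 4.1, these rates are optimal for each price function.

The optimal bandwidth depends on $s$, which we have treated as known. We have not studied the size of the constants, or strikes at the boundary of $D$.

## Appendix: Proofs

We take $n$ large and put $\tau=(nh)^{-1/2}$, $\xi=\hat C-C$ and $e=g-C$. By (3), $h^s\lesssim\tau$. Unless a particular $C$ is fixed, constants hidden in $\lesssim$ and $O(\cdot)$ do not depend on $n$, $x$, $C\in\mathcal F(L)$ or the sample.

For an interval $I\subset D$, let $N(I)$ be the supremum of $|\int_J\xi|$ over all intervals $J\subset I$. If $[x-\delta,x+\delta]\subset D$, let

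$$M(x,\delta)=\sup\Big\{\frac{N(I)}{|I|}:\ I\subset D\text{ an interval},\ |I|\ge\frac\delta8,\ I\cap[x-\delta,x+\delta]\ne\emptyset\Big\}.$$

We use two elementary inequalities. First, if $\psi$ is concave on $I$ and $|\psi|\le\eta$ there, then

$$\Big|\int_I\xi\psi\Big|\le3\eta N(I).\tag{13}$$

Indeed, $\psi=-\eta+\int_{-\eta}^\eta I\{\psi>y\}dy$, and the level sets are intervals. Second, let $u$ be $r$ times continuously differentiable on $[x-w,x+w]$. With suprema taken over this interval,

$$\max_{0\le i\le r}w^i\sup|u^{(i)}|\lesssim\frac1w\int\chi\Big(\frac{t-x}w\Big)|u(t)|\,dt+w^r\sup|u^{(r)}|.\tag{14}$$

To see this, rescale to $w=1$, subtract the Taylor polynomial of degree $r-1$, and use the equivalence of norms on polynomials of that degree.

### A.1 The unconstrained estimator

Divide $D$ into intervals of equal length between $h/(8s+16)$ and $h/(4s+8)$. Let $\Omega_n$ be the event that each of them contains between half and twice its expected number of design points. Chernoff's bound gives $P(\Omega_n^c)\lesssim h^{-1}e^{-cnh}$, which is smaller than every power of $1/n$. We write $\|V\|_4=(E[V^4I_{\Omega_n}])^{1/4}$.

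On $\Omega_n$, an interval of length $l$ contains $O(n(l+h))$ design points. For each $t\in D$, the set $D\cap[t-h/2,t+h/2]$ contains $s+1$ pairwise nonadjacent intervals of the partition. Let $v$ be a unit vector. By Lagrange interpolation, $|v^TU((\cdot-t)/h)|\gtrsim1$ throughout at least one of these intervals. Hence the eigenvalues of $\Gamma_n(t)$ are bounded away from zero. Moreover $\Gamma_n^{(l)}(t)=O(h^{-l})$. Consequently, on $\Omega_n$,

$$|W_i^{(j)}(t)|\lesssim\frac{I\{|X_i-t|\le h\}}{nh^{j+1}},\qquad t\in D,\ 0\le j\le s+1.\tag{15}$$

On $\Omega_n$ we split $\xi=\bar\xi+\zeta$, where $\bar\xi=\sum_iW_iC(X_i)-C$ and $\zeta=\sum_iW_i\sigma(X_i)\varepsilon_i$. For coefficients $a_i$ depending only on the design,

$$E\Big[\Big(\sum a_i\varepsilon_i\Big)^4\,\Big|\,X_1,\dots,X_n\Big]\lesssim\Big(\sum a_i^2\Big)^2.\tag{16}$$

**Proof of Lemma 2.1.** Subtracting the Taylor polynomial of $C$ of degree $s$ at $x$ and using (15) gives $\bar\xi^{(j)}(x)=o(h^{s-j})$. This is negligible by (3).

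In probability, $\Gamma_n(x)\to f(x)\Gamma$. For $l\ge1$ we have $h^l\Gamma_n^{(l)}(x)\to(-1)^lf(x)\int(UU^TK)^{(l)}=0$. Therefore

$$nh^{j+1}W_i^{(j)}(x)=(-1)^jK^{*(j)}(z_i)/f(x)+o_P(1)$$

uniformly over $|z_i|\le1$. The conditional variance of $\sqrt{nh^{2j+1}}\zeta^{(j)}(x)$ thus tends to $\gamma_j(x)$. Lyapunov's theorem applies conditionally on the design, by (15). $\square$

**Lemma A.1** *(i) If $[x-11h,x+11h]\subset D$, then $\big\|\sup_{|t-x|\le11h}|\xi^{(j)}(t)|\big\|_4\lesssim\tau h^{-j}$ for $0\le j\le s$.*

*(ii) If $\delta\ge h$ and $[x-\delta,x+\delta]\subset D$, then $\|M(x,\delta)\|_4\lesssim(n\delta)^{-1/2}$.*

**Proof.** (i) Subtracting the Taylor polynomial of degree $s-1$ at $x$ and using (15) gives $|\bar\xi^{(j)}|\lesssim h^{s-j}$ on the interval. By (15) and (16), $\|\zeta^{(j)}(t)\|_4\lesssim\tau h^{-j}$ for $j\le s+1$. Now bound $\sup|\zeta^{(j)}|$ by $|\zeta^{(j)}(x)|+\int_{x-11h}^{x+11h}|\zeta^{(j+1)}|$.

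(ii) We first show that for intervals $I\subset D$ with $|I|\ge h$,

$$\|N(I)\|_4\lesssim(|I|/n)^{1/2}.\tag{17}$$

*The stochastic part.* For any interval $J\subset D$, (15) gives

$$\sum_i\Big(\int_JW_i\Big)^2\lesssim n(|J|+h)\frac{\min(|J|,h)^2}{(nh)^2}\lesssim\frac{|J|}n .$$

Hence $\|\int_J\zeta\|_4\lesssim(|J|/n)^{1/2}$ by (16). Up to a null set, every subinterval of $I$ is a disjoint union of dyadic subintervals of $I$, with at most two from each generation. Thus

$$\Big\|\sup_{J\subset I}\Big|\int_J\zeta\Big|\Big\|_4\lesssim\sum_{l\ge0}2^{l/4}\big(2^{-l}|I|/n\big)^{1/2}\lesssim(|I|/n)^{1/2}.$$

*The bias.* Let $\varrho(y,t)$ be the remainder at $y$ of the Taylor expansion of $C$ of degree $s-1$ at $t$. Then $|\varrho(y,t)|\le L|y-t|^s$ and

$$\bar\xi(t)=U(0)^T\Gamma_n(t)^{-1}V_n(t),\qquad V_n(t)=\frac1{nh}\sum_iU(z_i)K(z_i)\varrho(X_i,t).$$

In particular $|\bar\xi|\lesssim h^s$ on $D$. The two boundary strips of width $h$ therefore contribute $O(h^{s+1})$ to any integral of $\bar\xi$.

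For $t\in[a+h,b-h]$, put $V(t)=\int U(z)K(z)\varrho(t+hz,t)\,dz=O(h^s)$. The Lipschitz continuity of $f$ and the fourth moment formula for sums of independent variables give, entrywise,

$$\|\Gamma_n(t)-f(t)\Gamma\|_4\lesssim h+\tau,\qquad\|V_n(t)-f(t)V(t)\|_4\lesssim h^s(h+\tau).$$

Define

$$\xi_0(t)=U(0)^T\Gamma^{-1}V(t)=\int K^*(z)C(t+hz)\,dz-C(t).$$

From the identity $\Gamma_n^{-1}V_n-\Gamma^{-1}V=\Gamma_n^{-1}\{V_n-fV+(f\Gamma-\Gamma_n)\Gamma^{-1}V\}$ we obtain

$$\|\bar\xi(t)-\xi_0(t)\|_4\lesssim h^s(h+\tau)\lesssim n^{-1/2}.$$

If $\mathcal C$ is a primitive of $C$, then $\int K^*(z)\mathcal C(t+hz)dz-\mathcal C(t)$ is a primitive of $\xi_0$. It is $O(h^{s+1})$, because the moments of $K^*$ of orders $1,\dots,s$ vanish. Altogether, the bias contributes at most a constant times $h^{s+1}+|I|n^{-1/2}$ to $\|N(I)\|_4$. Since $h^{s+1}\lesssim(h/n)^{1/2}$, (17) follows.

Finally, an interval in the definition of $M(x,\delta)$ with $2^{l-3}\delta\le|I|<2^{l-2}\delta$ lies in $I_l=D\cap[x-2^{l+1}\delta,x+2^{l+1}\delta]$. So $M(x,\delta)\le\sum_{l\ge0}N(I_l)/(2^{l-3}\delta)$, and (17) gives (ii). $\square$

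### A.2 The projection

The results of this subsection hold for every sample. We call the points of $(0,\infty)$ in the support of $\nu$ *knots*, and the components of their complement in $(0,\infty)$ *gaps*. The next lemma adapts the characterization of convex least squares by Groeneboom, Jongbloed and Wellner (2001) to the constraints (6). Comparing integrals between knots, as we do afterwards, also goes back to that paper and is used by Chen and Wellner (2016).

**Lemma A.2** *There is a continuously differentiable function $H\ge0$ on $[0,\infty)$ with $H''=(g-\hat C)I_D$ almost everywhere and with the following properties.*

*(i) $H=H'=0$ at every knot.*

*(ii) If $\int\nu(dy)<\beta$, then $H(0)=0$.*

*(iii) If $\int y\,\nu(dy)<S$, then $H'=0$ on $[b,\infty)$.*

**Proof.** By (6), problem (7) is a convex program on the cone of nonnegative measures with finite mass and first moment. It has two linear inequality constraints, both of which are strict at the zero measure. By the Lagrange multiplier theorem (Luenberger, 1969, Section 8.3), there are $\rho_1,\rho_2\ge0$ such that $\nu$ minimizes

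$$\tfrac12\int_D(G-\hat C)^2+\int(\rho_1+\rho_2y)\,G''(dy)$$

over the whole cone. Each multiplier vanishes if its constraint is strict at $\nu$. The derivative in the direction of a point mass at $y$ is

$$H(y)=\rho_1+\rho_2y-\int_D\min(t,y)\,(g-\hat C)(t)\,dt,$$

so $H\ge0$. Rescaling $\nu$ gives $\int H\,d\nu=0$. Hence every knot is a zero and an interior minimum of $H$. The other assertions follow from the formula for $H$. $\square$

**Lemma A.3** *There is an absolute constant $c_0\ge12$ with the following property. Every nondegenerate compact interval $J\subset D$ contains a point $y$ with $e(y)\le c_0N(I)/|I|$ for some interval $I\subset D$ that meets $J$ and has length at least $|J|/3$.*

**Proof.** Suppose that $J$ contains knots $u<v$ with $v-u\ge|J|/3$. Then $\int_u^v(e-\xi)=H'(v)-H'(u)=0$, and we can take $I=[u,v]$.

Otherwise $J$ contains an open interval of length $|J|/3$ without knots. Let $y$ be its midpoint and let $(u,v)$ be the gap containing it, where $0\le u<v\le\infty$. Put $I=(u,v)\cap D$ and $l=|I|$. We may assume that $\eta=e(y)>0$.

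On the gap, $g$ is linear and $e$ is concave. Write $(y_1,y_2)=\{t\in(u,v):e(t)>0\}$, and define the concave function

$$\psi(t)=\eta\min\Big\{\frac{t-y_1}{y-y_1+l},\ \frac{y_2-t}{y_2-y+l}\Big\}.$$

The second entry is read as $1$ if $y_2=\infty$. By concavity of $e$, we have $0\le\psi\le e$ on $(y_1,y_2)$ and $e\le\psi\le0$ on the rest of the gap. Hence $e\psi\ge\psi^2$ on the gap.

On $I$, both entries lie in $[-1,1]$. The modulus of the first entry is at least $|t-y_1|/(|t-y_1|+2l)$, which is at least $1/17$ when $|t-y_1|\ge l/8$. The same holds for the second entry, with $y_2$ in place of $y_1$. So $|\psi|\ge\eta/17$ on at least half of $I$, and $\int_I\psi^2\ge\eta^2l/578$.

Integration by parts gives

$$\int_I(e-\xi)\psi=\big[H'\psi-H\psi'\big]_u^v+\int_{(u,v)}H\,d\psi' .$$

The last integral is nonpositive. The boundary terms vanish in each of the possible cases.

- At an end point which is a knot, this follows from Lemma A.2(i).
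- If $u=0$, then $S-y\int\nu(dt)=g(y)>C(y)\ge S-\beta y$, so $H(0)=0$ by Lemma A.2(ii). Also $e(0)=0$, so $y_1=0$ and $\psi(0)=0$.
- If $v=\infty$, then on the gap $g$ equals the constant $S-\int t\,\nu(dt)$, which exceeds $C(y)\ge0$. So $H'=0$ on $[b,\infty)$ by Lemma A.2(iii). Also $e$ is nondecreasing on the gap, so $y_2=\infty$ and $\psi$ is eventually constant.

Together with (13), this yields $\eta^2l/578\le\int_Ie\psi\le\int_I\xi\psi\le3\eta N(I)$. $\square$

**Lemma A.4** *Let $[x-\delta,x+\delta]\subset D$, and let $\ell$ be the tangent of $C$ at $x$. Then*

$$\sup_{|t-x|\le\delta/2}|g(t)-\ell(t)|\le3B,\qquad B=\Delta(\delta)+c_0M(x,\delta).$$

**Proof.** On $[x-\delta,x+\delta]$ we have $0\le C-\ell\le\Delta(\delta)$. By Lemma A.3, each of the intervals $[x-\delta,x-\delta/2]$ and $[x+\delta/2,x+\delta]$ contains a point at which $g-\ell\le B$. By convexity, $g-\ell\le B$ on $[x-\delta/2,x+\delta/2]$.

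Suppose that $\eta=\ell(x)-g(x)>B$. Put $\psi=(\ell-\eta/2-g)_+$ and $I=\{\psi>0\}\cap D$. By convexity and the upper bound just proved, $I$ is an interval containing $[x,x+\delta/8)$.

The function $g+\psi=\max(g,\ell-\eta/2)$ belongs to $\mathcal A$. Since $g$ is a projection, $\int_I(e-\xi)\psi\ge0$. On $I$, the function $\psi$ is concave and $-e\ge\ell-g\ge\eta/2$. By (13),

$$\frac\eta2\cdot\frac{|I|}2\sup_I\psi\le-\int_Ie\psi\le-\int_I\xi\psi\le3N(I)\sup_I\psi .$$

Thus $\eta\le12M(x,\delta)\le B$, a contradiction. Hence $(g-\ell)(x)\ge-B$. For $|t-x|\le\delta/2$, convexity now gives

$$(g-\ell)(t)\ge2(g-\ell)(x)-(g-\ell)(2x-t)\ge-3B.\qquad\square$$

For $[x-11h,x+11h]\subset D$ define

$$Z=\tau+M(x,9h)+\max_{0\le j\le s}h^j\sup_{|t-x|\le11h}|\xi^{(j)}(t)| .$$

Apply Lemma A.4 at a point $y$ with $|y-x|\le8h$, with $\delta\le h$. An interval in the definition of $M(y,\delta)$ either has length at most $2h$ and lies in $[x-11h,x+11h]$, or it occurs in the definition of $M(x,9h)$. So $M(y,\delta)\le Z$. Letting $\delta\to0$ gives the first of the bounds

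$$\sup_{|y-x|\le8h}|e(y)|\lesssim Z,\qquad\|Z\|_4\lesssim\tau.\tag{18}$$

The second follows from Lemma A.1.

### A.3 The smoothing step

**Proof of Theorem 3.1.** In (8), $A_k^+(\mu)+A_k^-(\mu)$ is the mass of $\mu$, and $2h(A_k^+(\mu)-A_k^-(\mu))$ is its first moment about $t_k$. The densities $h^{-1}\chi_{k\pm2}$ have means $t_k\pm2h$. So $p_k\ge0$ has the same mass and first moment as $\nu_k$, and $R_k$ vanishes outside $(t_k-3h,t_k+3h)$.

Since $\tilde C''=\sum_kp_k+(1-\sum_k\chi_k)\nu\ge0$, Remark 2.1 shows that $\tilde C\in\mathcal A$. On $(a+4h,b-4h)$ we have $\sum_k\chi_k=1$, so that $\tilde C''=\sum_kp_k$ is smooth there. $\square$

**Lemma A.5** *If $[x-11h,x+11h]\subset D$, then for every sample*

$$\sup_{|t-x|\le h}|\tilde C^{(j)}(t)-C^{(j)}(t)|\lesssim Zh^{-j},\qquad0\le j\le s.$$

**Proof.** Only the indices with $|t_k-x|<4h$ matter, and there are at most eight of them. Fix one, and write $|u|_*=\max_{0\le i\le s-2}h^i\sup|u^{(i)}|$.

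Since $C''\ge0$, we have $\lambda_k\le Z/h^2$, and therefore $|q_k-\chi_kC''|_*\lesssim Z/h^2$. Two integrations by parts and (18) give $|A_k^\pm(\nu_k)-A_k^\pm(\chi_kC'')|\lesssim Z/h$. Hence

$$\eta:=\max_\pm|A_k^\pm(\nu_k)-A_k^\pm(q_k)|\lesssim Z/h .$$

Put $Q=\int q_k$. The weights in (8) lie in $[1/4,3/4]$. If $\theta_k<1$, then one of the $\alpha_k^\pm$ is zero, and for that sign $(1-\theta_k)A_k^\pm(q_k)\le\eta$. In all cases it follows that

$$(1-\theta_k)Q\le4\eta,\qquad0\le\alpha_k^\pm\le5\eta .$$

Apply (14) on $[t_k-h,t_k+h]$ to the nonnegative function $\hat C''+\lambda_k$, with $r=s-2$. There $|\hat C^{(s)}|\le L+Zh^{-s}\lesssim Zh^{-s}$. Leibniz' rule then gives $|q_k|_*\lesssim Q/h+Z/h^2$, and so $(1-\theta_k)|q_k|_*\lesssim Z/h^2$. Inserting these estimates into (9) yields

$$|p_k-\chi_kC''|_*\lesssim Z/h^2.\tag{19}$$

Summing over $k$ proves the assertion for $2\le j\le s$.

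For $j=0$, write

$$R_k(t)=\int(t-y)_+(p_k-\chi_kC'')(y)\,dy-\int(t-y)_+\chi_k(y)\,e''(dy).$$

For $|t-t_k|\le3h$, the first term is $O(Z)$ by (19). The second integral equals

$$\chi_k(t)e(t)+\int_{y<t}\{(t-y)\chi_k''(y)-2\chi_k'(y)\}e(y)\,dy,$$

which is $O(Z)$ by (18). Thus $|\tilde C-C|\le|e|+\sum_k|R_k|\lesssim Z$ on $[x-h,x+h]$. The case $j=1$ follows from (14) with $r=2$. $\square$

### A.4 The main results

**Proof of Theorem 3.2.** Choose $\kappa>0$ such that $C''\ge\kappa$ in a neighbourhood of $J$. Fix $x\in J$, and suppose that $Z\le c\kappa h^2$ for a sufficiently small constant $c$.

Then $\hat C''>0$ on $[x-8h,x+8h]$. By (18), the second differences of $g$ with step $h$ at $x\pm6h$ are positive. So there are knots $u\in(x-7h,x-5h)$ and $v\in(x+5h,x+7h)$. Lemma A.2 gives

$$\int_u^v(g-\hat C)^2=\int_u^vH''(g-\hat C)=\int_{(u,v)}H\,d\nu-\int_u^vH\hat C''\le0 .$$

Hence $g=\hat C$ on $[u,v]$. For $|t_k-x|<4h$ it follows that $\lambda_k=0$, $\nu_k$ has density $q_k$, $\theta_k=1$ and $\alpha_k^\pm=0$. Thus $R_k=0$ for these $k$, and $\tilde C=\hat C$ on $[x-h,x+h]$.

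By (18) and Markov's inequality, $P(\Omega_n\cap\{Z>c\kappa h^2\})=O((nh^5)^{-2})$. A union bound over $O(1+|J|/h)$ points $x\in J$ completes the proof. $\square$

For the remaining proofs, put $\delta=\delta_n$ and

$$m=(n\delta^3)^{-1/2},\qquad w=h\,(h/\delta)^{3/(2s-2)}\le h .$$

A direct calculation gives

$$mw^{1-s}=\tau h^{-s},\qquad r_{n,0}=m\delta,\qquad r_{n,j}=mw^{1-j}\quad(1\le j<s).\tag{20}$$

**Proof of Theorem 3.3.** We first bound the error on $\Omega_n$. If $\delta<24h$, then $r_{n,j}\asymp\tau h^{-j}$, and the bound follows from Lemma A.5 and (18).

Let $\delta\ge24h$. Then $\Delta(\delta)\le m\delta$ by (11). By Lemma A.1(ii), the variable $B$ of Lemma A.4 satisfies $\|B\|_4\lesssim m\delta$.

The convex functions $g-\ell$ and $C-\ell$ are $O(B)$ on $[x-\delta/2,x+\delta/2]$. Their one-sided derivatives are therefore $O(B/\delta)$ on $[x-\delta/4,x+\delta/4]$, which contains $[x-6h,x+6h]$. In particular,

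$$\nu([x-5h,x+5h])\lesssim B/\delta .$$

The one-sided derivatives of $R_k$ are bounded by the common mass of $p_k$ and $\nu_k$, because both are nonnegative. Also $R_k$ is supported in an interval of length $6h$. For $|t_k-x|<4h$ we thus have $|R_k'|\lesssim B/\delta$ and $|R_k|\lesssim hB/\delta$. Consequently

$$|\tilde C(x)-C(x)|\lesssim B,\qquad\sup_{|t-x|\le h}|\tilde C'(t)-C'(t)|\lesssim B/\delta .$$

The first inequality settles $j=0$. For $j\ge1$, apply (14) to $\tilde C'-C'$ on $[x-w,x+w]$ with $r=s-1$, and bound the highest derivative by Lemma A.5:

$$|\tilde C^{(j)}(x)-C^{(j)}(x)|\lesssim w^{1-j}B/\delta+w^{s-j}Zh^{-s}.$$

By (18) and (20), the norm $\|\cdot\|_4$ of the right hand side is $O(mw^{1-j})=O(r_{n,j})$.

It remains to consider $\Omega_n^c$. The eigenvalue threshold in the definition of $\hat C$ ensures that $\sup_D|\hat C^{(i)}|\le n^c\max_l|Y_l|$ for $i\le s$ and some constant $c$. We have $\tilde C\in\mathcal A$, $0\le\theta_k\le1$ and $0\le\alpha_k^\pm\le\beta$. Hence $|\tilde C^{(j)}(x)|\le n^{c'}(1+\max_l|Y_l|)$. Also $|C^{(j)}(x)|\lesssim1$ by (14).

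The event $\Omega_n^c$ depends only on the design, and its probability is smaller than every power of $1/n$. It therefore contributes $o(1/n)$ to the risk. This suffices, since $r_{n,j}^2\gtrsim1/n$ by (20). $\square$

**Proof of Corollary 3.1.** If $C''(x)>0$, use Theorem 3.2 with $J=\{x\}$ and Lemma 2.1.

If $C''(x)=0$, choose $d$ with $x\in[a+6d,b-6d]$. Taylor's formula gives $\Delta(t)=o(t^3)$. For every fixed $R$ we get $nRh\,\Delta(Rh)^2=o(nh^7)\to0$. Thus $\delta_n/h\to\infty$, and the claim follows from Theorem 3.3. $\square$

**Proof of Theorem 4.1.** Put $v=\delta$ if $j=0$, and $v=w$ otherwise. By (20) and $nh^{2s+1}\asymp1$,

$$r_{n,j}=mv^{1-j},\qquad m\delta^{1-s}\le mv^{1-s}\lesssim1 .$$

Let $\varphi_v(t)=v^{-1}\chi((t-x)/v)$, and let $\eta>0$ be a small constant. We first construct $G_0\in\mathcal A$, $s$ times continuously differentiable on $D$, such that

$$G_0''\ge c_1\eta m\varphi_v,\qquad\int_D(G_0-C)^2\lesssim\eta^2/n,\qquad\sup_D|G_0^{(s)}|\le L+O(\eta).\tag{21}$$

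Here $c_1>0$ and the hidden constants do not depend on $\eta$.

*Case $\delta<d$.* By (11), $\Delta(\delta)\ge m\delta$. Put $q(t)=\chi((t-x)/(2\delta))C''(t)$ and $Q=\int q$. Since $\Delta(\delta)\le\delta\int_{x-\delta}^{x+\delta}C''$, we have $Q\gtrsim m$. Hence $\theta=\eta m/Q$ is $O(\eta)$, and it is at most one for small $\eta$.

Let $\bar t\in[x-2\delta,x+2\delta]$ be the mean of the density $q/Q$. Add to $C''$ the function

$$-\theta q(t)+\frac{\eta m}2\varphi_v(t)+\frac{\eta m}2\varphi_\delta\big(t-2(\bar t-x)\big).$$

This function has mass zero and first moment zero, and it is supported in $[x-5\delta,x+5\delta]$. By Remark 2.1 we obtain $G_0\in\mathcal A$ with $G_0''\ge\eta m\varphi_v/2$.

The difference $G_0-C$ is $O(\eta m\delta)$ and vanishes outside the same interval. Since $m^2\delta^3=1/n$, this gives the second bound in (21). By (14) and Leibniz' rule, $\sup|q^{(s-2)}|\lesssim Q\delta^{1-s}+L$. Therefore

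$$\sup_D|(G_0-C)^{(s)}|\lesssim\eta m\delta^{1-s}+\theta L+\eta mv^{1-s}\lesssim\eta .$$

*Case $\delta=d$.* Now $m\asymp n^{-1/2}$. By (6), there is $G^*\in\mathcal A$ with second derivative $\min(\beta,S/b)\,\varphi_v$. Put $G_0=(1-\eta m)C+\eta mG^*$. Then $|G_0-C|\le\eta mS$ and $\sup_D|G_0^{(s)}|\le L+O(\eta mv^{1-s})$. So (21) holds again.

In both cases, choose a smooth function $\omega$ supported in $[-1/2,1/2]$ with $\omega^{(j)}(0)=1$, and set

$$G_\pm(t)=G_0(t)\pm\eta^2mv\,\omega\Big(\frac{t-x}v\Big).$$

For small $\eta$, the second derivative of the last term is bounded in modulus by $c_1\eta m\varphi_v$. So $G_\pm\in\mathcal A$ by Remark 2.1. The $s$th derivative of the last term is $O(\eta^2)$, and its squared $L^2$ norm is $O(\eta^4/n)$.

We can thus fix $\eta$ so small that $G_\pm\in\mathcal F(L')$ and that the Kullback–Leibler divergences

$$\frac n2\int_D(G_\pm-C)^2\frac f{\sigma^2}$$

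are at most one. Since $G_+^{(j)}(x)-G_-^{(j)}(x)=2\eta^2r_{n,j}$, one of the two functions, say $G$, satisfies $|G^{(j)}(x)-C^{(j)}(x)|\ge\eta^2r_{n,j}$.

When the divergence is at most one, every test between two hypotheses has a maximal error probability of at least $\exp(-1)/4$ (Tsybakov, 2009, Theorem 2.2). Apply this to the test that selects whichever of $C^{(j)}(x)$ and $G^{(j)}(x)$ is closer to $T$. The larger of the two risks is then at least $\eta^4r_{n,j}^2\exp(-1)/16$. $\square$
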